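# Learning Sums of Cosets from Substitution and Equivalence Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multiplicity automata give exact learning algorithms for sums of terms and for XOR decision trees of logarithmic depth, but a single affine subspace may need an automaton of exponential size. Fourier methods handle affine subspaces of any codimension, but under the uniform distribution. We remove both restrictions. We prove that every signed sum of $s$ affine subspaces of $\mathbb F_p^n$ is exactly learnable from substitution and equivalence queries, deterministically, in quasi-polynomial time. Nothing is assumed about the dimensions or intersections of the subspaces. We also prove that the class is PAC learnable with substitution queries, under any distribution, in time $\mathrm{poly}(n,1/\epsilon)\,2^{\mathrm{polylog}(sp)}$. The results apply to disjoint DNF of parities, sparse integer polynomials in unknown parities, and XOR decision trees of any depth.

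**Keywords:** Exact Learning, Distribution-Free Learning, Affine Subspaces, Fourier Spectrum, XOR Decision Trees.

## 1 Introduction

Two algebraic techniques are known for learning functions built from parities with queries. Kushilevitz and Mansour [18] learn every boolean function whose Fourier coefficients have a small absolute sum, under the uniform distribution. Bergadano, Bshouty and Varricchio [6] (see also [5]) use multiplicity automata to learn exactly, and hence under every distribution. Their results cover sums of terms, Sat $j$-DNF and XOR decision trees of depth $O(\log n)$.

The automata technique pays a factor $2^d$ for a product of $d$ parities [6, 17], and this cannot be avoided. Take a binary linear code whose distance and dual distance exceed $d$. In any order of the variables, the $2^d$ prefixes of length $d$ have nonempty, disjoint sets of completions to a codeword. So every automaton for the code has dimension at least $2^d$, and $d$ can be $\Omega(n)$.

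Here we study products of arbitrary length. A *coset* is a nonempty affine subspace of $\mathbb F_p^n$, where $p$ is prime. An integer valued function has *weight* at most $s$ if

$$f=\sum_{i=1}^s c_i\mathbf 1_{V_i},\qquad c_i\in[-1,1],\tag{1}$$

for some cosets $V_i$. These are the standard functions to which [18] applies. Green and Sanders [13] showed that, over $\mathbb F_2$, every boolean function with a bounded absolute sum of Fourier coefficients has bounded weight. We prove the following.

- Functions of weight $s$ are exactly learnable from substitution and equivalence queries by a deterministic algorithm in time $(2n)^{\mathrm{polylog}(sp)}$.
- They are PAC learnable with substitution queries, under any distribution, in time $\mathrm{poly}(n,1/\epsilon)\,2^{\mathrm{polylog}(sp)}$.

For boolean functions of polynomial weight over $\mathbb F_2$, the best distribution-free bound that we can derive directly from published work is $2^{O(n/\log n)}$. It comes from boosting the agnostic parity learner of Kalai, Mansour and Verbin [15]. Other related work treats mixtures of two subspaces without queries [9], unions of cosets in dimension one [12], and DNF whose terms have equal length [1].

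As applications we obtain:

- Disjoint DNF and Sat $j$-DNF whose literals are arbitrary parities are exactly learnable in quasi-polynomial time, for $j$ up to $\mathrm{polylog}\,n$.
- Sparse polynomials with small integer coefficients in any number of unknown parities are exactly learnable in quasi-polynomial time.
- XOR decision trees of any depth with $2^{(\log n)^c}$ leaves are PAC learnable with membership queries in polynomial time, for an absolute constant $c>0$.

We do not reach polynomial time for polynomial weight, and our exponents are large. The sum in (1) is over the reals, so sums modulo $p$ are not covered.

The main difficulty is cancellation. Some terms of (1) may be invisible to queries, and subtracting an approximation to one term creates new terms. Our algorithm never subtracts. It imposes linear equations on the Fourier spectrum, and the analysis compares the remaining correlation with an $\ell_\alpha$ quasi-norm, $\alpha<1$, of the remaining masses of the terms. The correlation is additive, while the quasi-norm decreases when terms are separated. We show that their ratio can be doubled repeatedly until the directions of some term are found. Since the ratio is at most 1, this takes polylogarithmically many steps.

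Several ingredients are borrowed. Estimating the spectrum on affine sets comes from [18]. Repeatedly discarding a constant fraction of the terms is in the spirit of partial identification [19]. One case of the main lemma combines ball growing [3] with the probabilistic polynomial for OR [4]. The learners use exponential weights [11, 16].

Section 2 develops the representation and the main lemma. Section 3 gives the learning algorithms, and Section 4 applies them to decision trees.

## 2 Fourier Representation of Sums of Cosets

Let $G=\mathbb F_p^n$. A substitution query returns $f(x)$; for boolean $f$ it is a membership query. An equivalence query submits a program $h$, which has no access to $f$. It returns a point where $h\ne f$ if there is one. Our hypotheses can be evaluated within the stated time bounds. The learner knows $n$, $p$ and $s$.

Write $\mathrm{wt}(f)$ for the least $s$ in (1).

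**Lemma 1.** *$\mathrm{wt}(f\pm g)\le \mathrm{wt}(f)+\mathrm{wt}(g)$ and $\mathrm{wt}(fg)\le\mathrm{wt}(f)\,\mathrm{wt}(g)$.*

**Proof.** Add or multiply the representations. The intersection of two cosets is empty or a coset. □

Fix a representation (1), which is used only in the analysis. Let $\lambda=\max(\lambda_0,\lceil\log_2 sp\rceil)$, where $\lambda_0$ is a sufficiently large absolute integer. Numerical inequalities below use this largeness and $s,p\le 2^\lambda$. Put

$$T=\lambda^4,\quad \alpha=\lambda^{-6},\quad H=D=\lambda^8,\quad k=\lambda^{10},\quad \tau=2^{-2\lambda},\quad \delta=2^{-\lambda^{25}}.$$

Write $V_i=v_i+L_i$ with $L_i$ a linear subspace, and let $A_i=L_i^\perp$. If $\omega$ is a primitive complex $p$-th root of unity, then

$$\mathbf 1_{V_i}(x)=\mathbb E_{\xi\in A_i}\,\omega^{\xi\cdot(x-v_i)}.$$

A *test* is a function $w:G\to\mathbb R$ with $\sum_x|w(x)|\le1$, given by its nonzero values. Let

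$$\langle w,f\rangle=\sum_xw(x)f(x),\qquad w(C)=\sum_{x\in C}w(x),\qquad \hat w(\xi)=\sum_xw(x)\omega^{\xi\cdot x}.$$

For $E\subseteq G$ define the *mass*, *energy* and *correlation* of term $i$ on $E$ by

$$m_i(E)=\Pr_{\xi\in A_i}[\xi\in E],\qquad e_i(E)=\mathbb E_{\xi\in A_i}\big[\mathbf 1_E(\xi)|\hat w(\xi)|^2\big],$$

$$\nu_i(E)=c_i\,\mathbb E_{\xi\in A_i}\big[\mathbf 1_E(\xi)\hat w(\xi)\omega^{-\xi\cdot v_i}\big].$$

Since $|\hat w|\le1$, and by Cauchy–Schwarz,

$$|\nu_i(E)|\le m_i(E),\qquad |\nu_i(E)|^2\le e_i(E)\le m_i(E).\tag{2}$$

Let $\nu_I=\sum_{i\in I}\nu_i$ and $\nu=\nu_{[s]}$. These are complex measures on $G$, and

$$\sum_xw(x)f(x+y)=\int\omega^{\xi\cdot y}\,d\nu(\xi).\tag{3}$$

In particular $\nu(G)=\langle w,f\rangle$.

A coset $B$ in the frequency domain is called a *cell*. Let $W(B)$ be the subspace of all $u$ for which $\xi\cdot u$ is constant on $B$. Thus $B=\xi_0+W(B)^\perp$ for any $\xi_0\in B$. Write $B[u=z]=\{\xi\in B:\xi\cdot u=z\}$.

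**Lemma 2.** *Given $w$ and $B$, an estimate $\tilde\nu(B)$ with $|\tilde\nu(B)-\nu(B)|\le\delta$ can be computed deterministically from substitution queries, in time polynomial in $n$, $1/\delta$ and the size of $w$.*

**Proof.** We use a small-bias set from [2]. Let $u_0,\dots,u_{d-1}$ be a basis of $W(B)$, and let $q$ be the least power of $p$ that is at least $2sn/\delta$. For uniform $a,b\in\mathbb F_q$ put $y=\sum_j\mathrm{Tr}(ba^j)u_j$.

The average of $\omega^{(\xi-\xi_0)\cdot y}$ is 1 if $\xi\in B$. Otherwise it is the probability that $a$ is a root of a certain nonzero polynomial of degree less than $n$, which is at most $\delta/2s$. The total variation of $\nu$ is at most $s$. By (3),

$$\mathbb E_y\Big[\omega^{-\xi_0\cdot y}\sum_xw(x)f(x+y)\Big]$$

is within $\delta/2$ of $\nu(B)$. Compute it to precision $\delta/2$ by listing all pairs $a,b$. □

The next lemma turns energy into correlation with an explicit coset.

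**Lemma 3.** *Let $\mu$ be a distribution with $|w|\le\mu$ pointwise, and let $Z$ be a subspace. If $\Pr_{x,y\sim\mu}[x-y\in L_i\setminus Z]\le\eta$ for independent $x,y$, then*

$$e_i(Z^\perp)\le\max_{C\in G/Z}|w(C)|+\sqrt\eta.$$

**Proof.** Let $b$ be the index of $L_i$ in $L_i+Z$. The space $A_i\cap Z^\perp=(L_i+Z)^\perp$ has density $1/b$ in $A_i$. By Parseval's identity,

$$e_i(Z^\perp)=\frac1b\sum_{Q\in G/(L_i+Z)}w(Q)^2\le\frac1b\max_Q|w(Q)|.$$

Each $Q$ consists of $b$ cosets of $L_i$. For each such coset $Q'$, choose a coset $C\subseteq Q$ of $Z$ maximizing $\mu(Q'\cap C)$, and let $r=\mu(Q'\setminus C)$. For every $x\in Q'$, the points $y\in Q'$ with $x-y\notin Z$ have probability at least $r$. Hence $r^2\le\mu(Q')r\le\eta$.

So at most $b$ cosets of $Z$ cover $Q$, except for a set of probability at most $b\sqrt\eta$. This gives $|w(Q)|\le b\max_C|w(C)|+b\sqrt\eta$. □

For $I\subseteq[s]$ define the *cost* of $E$ to be

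$$\kappa_I(E)=\Big(\sum_{i\in I}m_i(E)^\alpha\Big)^{1/\alpha}.$$

**Lemma 4.** *The cost is monotone in $I$ and in $E$, and*

1. *$|\nu_I(E)|\le\sum_{i\in I}m_i(E)\le\kappa_I(E)$;*
2. *$\kappa_I(E)+\kappa_I(E')\le\kappa_I(E\cup E')$ for disjoint $E,E'$.*

**Proof.** Monotonicity is clear. Item 1 follows from (2) and $\alpha\le1$. Item 2 is the reverse Minkowski inequality for nonnegative vectors. □

The algorithm takes its equations from finite sets $U\subseteq G$, called *blocks*. Their choice is left to Section 3. A *word* of $U$ is a linear combination of at most $k$ elements of $U$. The following procedure imposes equations that lose almost no correlation.

**Close**$(B_0)$.

1. Set $B=B_0$.
2. Obtain a block $U$.
3. Look for a word $u\notin W(B)$ of $U$ and a value $z\in\mathbb F_p$ with
$$|\tilde\nu(B)-\tilde\nu(B[u=z])|\le\tau|\tilde\nu(B_0)|.$$
If they exist, replace $B$ by $B[u=z]$ and go to step 2. Otherwise return $(B,U)$.

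Each replacement lowers the dimension of $B$, so at most $n+1$ blocks are used.

**Lemma 5.** *Suppose that $a=|\nu(B_0)|\ge2^{-2\lambda^{24}}$ and that Close$(B_0)$ returns $(B,U)$. Then*

1. *$|\nu(B)|\ge3a/4$;*
2. *$|\nu(B\setminus B[u=z])|\ge\tau a/2$ for every word $u\notin W(B)$ of $U$ and every $z$.*

**Proof.** By the stopping rule, the quantity in item 2 exceeds $\tau(a-\delta)-2\delta\ge\tau a/2$.

Similarly, every replacement removes a set $E$ with $|\nu(E)|\le2\tau a$. Call the replacement *heavy* if $m_i(E)>0$ for some $i$ whose mass on the current cell is at least $a/8s$. The mass of that term then at least halves, because its intersection with the cell becomes a proper affine subspace of itself or becomes empty. So there are at most $s(\log_2(8s/a)+1)\le3\lambda^{24}2^\lambda$ heavy replacements. Together they change $\nu$ by at most $a/8$.

The other replacements remove mass from a term only after its mass is below $a/8s$. By (2), they change $\nu$ by at most $a/8$ in total. □

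A *child* of $(B,U)$ is a cell obtained from $B$ by imposing at most $kT$ equations $\xi\cdot u=z$ with $u\in U$. We can now state the main lemma.

**Lemma 6.** *Let $B$ be a cell, $U$ a block, $I\subseteq[s]$ and $a>0$. Suppose that*

- *(i) for every $i\in I$, $m_i(B)>0$ and $U\cap L_i$ has rank at least $k$ modulo $W(B)$;*
- *(ii) $|\nu_I(B)|\ge a\ge2^{-2\lambda^7}\kappa_I(B)$;*
- *(iii) $|\nu_I(B\setminus B[u=z])|\ge\tau a/2$ for every word $u\notin W(B)$ of $U$ and every $z$.*

*Then some child $B'$ satisfies*

$$|\nu_I(B')|\ge2^{1-\lambda^{16}}a\qquad\text{and}\qquad\frac{|\nu_I(B')|}{\kappa_I(B')}\ge\frac{4a}{\kappa_I(B)}.$$

**Proof.** All indices of terms in this proof range over $I$. Let $\pi$ be the distribution on $I$ with $\pi_j$ proportional to $m_j(B)^\alpha$. For $E\subseteq B$ put

$$q_j(E)=\frac{m_j(E)}{m_j(B)},\qquad c(E)=\frac{\kappa_I(E)}{\kappa_I(B)}=\Big(\sum_j\pi_jq_j(E)^\alpha\Big)^{1/\alpha}.$$

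Hölder's inequality gives

$$c(E)\le\pi\{j:q_j(E)>0\}^{1/\alpha-1}\sum_j\pi_jq_j(E).\tag{4}$$

Call $E\subseteq B$ *simple* if, for $\xi\in B$, membership in $E$ is determined by the values $\xi\cdot u$ on some fixed set of at most $kT$ elements $u\in U$. We claim that it suffices to find $\beta\ge\tau/2$ and a list of at most $2^{\lambda^{12}}$ simple sets $E_l$ with

$$\sum_l|\nu_I(E_l)|\ge\beta a,\qquad\sum_lc(E_l)\le\beta/8.\tag{5}$$

Indeed, partition each $E_l$ into at most $p^{kT}$ children. By Lemma 4, the resulting list of $M\le2^{2\lambda^{15}}$ children still satisfies (5). Discard those with $|\nu_I|<\beta a/2M$. The others have total absolute correlation at least $\beta a/2$ and total cost at most $\beta\kappa_I(B)/8$. One of them therefore has the required ratio. It also satisfies $|\nu_I|\ge\beta a/2M\ge2^{1-\lambda^{16}}a$.

A *frame* is a subspace $N$ spanned by $k$ elements of $U$ that are independent modulo $W(B)$. Its nonzero elements are words outside $W(B)$. Let $P_j(N)$ be the set of restrictions $\xi|_N$ of the functionals $\xi\in A_j\cap B$. It is an affine space, whose dimension we denote by $d_j(N)$. A uniform element of $A_j\cap B$ restricts to a uniform element of $P_j(N)$.

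We establish (5) in three cases.

*Case 1: for some word $u\notin W(B)$ and some $z$, we have $\pi\{j:q_j(B[u=z])=1\}\ge2^{-10}$.*

The simple set $E=B\setminus B[u=z]$ has $c(E)\le(1-2^{-10})^{\lambda^6}\le\tau/16$. By (iii), this one set satisfies (5) with $\beta=\tau/2$.

*Case 2: Case 1 fails, and for some frame $N$ the set $J=\{i:d_i(N)\le k-10\}$ has $\pi(J)\ge1/2$.*

For $i\in J$, let $Y_i$ consist of the $y\in N$ for which $\xi\cdot y$ is constant on $A_i\cap B$, and call this constant $z_i(y)$. Then $\dim Y_i=k-d_i(N)\ge10$. Put

$$F_i=\{\xi\in B:\xi|_N\in P_i(N)\}=\bigcap_{y\in Y_i}B[y=z_i(y)].$$

For every $j$,

$$q_j(F_i)\le\Pr_{y\in Y_i}\big[q_j(B[y=z_i(y)])=1\big].\tag{6}$$

To see this, assume $q_j(F_i)>0$. Let $Y'$ be the subspace of those $y\in Y_i$ for which $\xi\cdot y$ is constant on $A_j\cap B$. That constant must be $z_i(y)$. The restrictions of $A_j\cap B$ to $Y_i$ are uniform on a set of size $|Y_i|/|Y'|$. So both sides of (6) equal $|Y'|/|Y_i|$.

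Average (6) over $j$. Since Case 1 fails and $\Pr[y=0]\le2^{-10}$, we get

$$\sum_j\pi_jq_j(F_i)\le2^{-9}.$$

Partition $B$ into $p^k$ cells according to $\xi|_N$. Call one of these cells *crowded* if the indices $i\in J$ with positive mass on it have total $\pi$-probability at least $1/4$. Let $F$ be the union of the crowded cells. Then $\mathbf 1_F\le4\sum_{i\in J}\pi_i\mathbf 1_{F_i}$, so (4) gives $c(F)\le2^{-7}$.

On an uncrowded cell, the indices with positive mass have probability at most $1/2+1/4$. By (4), the sum of $c$ over the uncrowded cells is at most $(3/4)^{\lambda^6-1}$. These cells and $F$ partition $B$, so by (ii) they satisfy (5) with $\beta=1$.

*Case 3: Cases 1 and 2 fail.*

By (i), choose a frame $N_i\subseteq L_i$ for each $i$. Put $d(i,j)=d_j(N_i)$, so that $d(j,j)=0$. Define

$$F(i,r)=\{\xi\in B:\ \xi|_{N_i}\in P_j(N_i)\text{ for some }j\text{ with }d(i,j)\le r\}.$$

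At most $sp^r$ restrictions are allowed in this definition. Therefore

$$q_j(F(i,r))=1\ \text{ if }d(i,j)\le r,\qquad q_j(F(i,r))\le sp^{\,r-d(i,j)}\ \text{ always}.\tag{7}$$

Say that a pair $(S,r)$, with $S\subseteq I$, *isolates* $j$ if exactly one $i\in S$ has $d(i,j)\le r+H$, and this $i$ has $d(i,j)\le r$. We show that there are $T$ pairs $(S_t,r_t)$, with $r_t\le\lambda H$, such that every $j$ is isolated by one of them.

Choose $r\in\{0,H,\dots,\lambda H\}$ and $b\in\{2,\dots,\lambda+2\}$ uniformly. Put each $i$ in $S$ independently with probability $2^{-b}$. Fix $j$ and let $g(r)=|\{i:d(i,j)\le r\}|$. Since $1\le g\le2^\lambda$, some allowed $r$ has $g(r+H)\le2g(r)$. For this $r$, some allowed $b$ has $4g(r)\le2^b<8g(r)$. Given these two choices, $j$ is isolated with probability at least

$$g(r)2^{-b}\big(1-2g(r)2^{-b}\big)\ge1/16.$$

So $T$ independent pairs miss some $j$ with probability at most $s\exp(-T/(16(\lambda+1)^2))<1$. The pairs therefore exist.

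Now define, on $B$,

$$\Delta=\prod_{t=1}^T\Big(1-\sum_{i\in S_t}\mathbf 1_{F(i,r_t)}\Big).$$

We have $|\Delta|\le s^T$. If $(S_t,r_t)$ isolates $j$, then by (7) the $t$-th factor vanishes on all but a fraction $s^2p^{-H}$ of $A_j\cap B$. By (2), Lemma 4 and (ii),

$$\Big|\int_B\Delta\,d\nu_I\Big|\le s^{T+2}p^{-H}\kappa_I(B)\le a/2.$$

Hence $|\int_B(1-\Delta)\,d\nu_I|\ge a/2$.

Expand the product. This writes $1-\Delta$ as a signed sum of fewer than $(s+1)^T\le2^{2\lambda^5}$ indicators of sets $E_l$. Each $E_l$ is an intersection of between 1 and $T$ sets $F(i,r_t)$, so it is simple. Also $\sum_l|\nu_I(E_l)|\ge a/2$.

It remains to bound the costs. Suppose $E_l\subseteq F(i,r_t)$. Since Case 2 fails, the indices $j$ with $d(i,j)>k-10$ have probability more than $1/2$. For these, (7) gives

$$q_j(E_l)\le2^{\lambda+\lambda H-k+10}\le2^{-\lambda^6},$$

so $q_j(E_l)^\alpha\le1/2$. It follows that $c(E_l)\le(3/4)^{\lambda^6}$, and

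$$\sum_lc(E_l)\le2^{2\lambda^5}(3/4)^{\lambda^6}\le1/16.$$

This is (5) with $\beta=1/2$. □

## 3 Results

The learner cannot compute costs, so it tries every child.

**Search**$(w)$. Build a tree of cells of depth $D$ with root $G$. At a node $B_0$ of depth less than $D$, compute $(B,U)=\mathrm{Close}(B_0)$ and attach all the children of $(B,U)$. For every node $B'$ output the subspace

$$Z(B')=\{u:\xi\cdot u=0\text{ for all }\xi\in B'\}.$$

If all blocks have at most $M$ elements, the tree has at most $2(pM+1)^{\lambda^{22}}$ nodes. The running time is $(pM+1)^{O(\lambda^{22})}$ times a polynomial in $n$, $1/\delta$ and the size of $w$.

**Theorem 1.** *Let $|\langle w,f\rangle|\ge1/8$. For any choice of the blocks, there are an output $Z$ of Search$(w)$, an index $i$, and a pair $(B,U)$ returned by Close, such that*

1. *$e_i(Z^\perp)\ge\delta^2$;*
2. *$U\cap L_i$ has rank less than $k$ modulo $W(B)$;*
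3. *$Z$ contains $L_i\cap\big(W(B)+\mathrm{span}(U\cap L_i)\big)$.*

**Proof.** Suppose first that some returned pair $(B,U)$ and some $i$ satisfy item 2 and $e_i(B)\ge\delta^2$. Choose fewer than $k$ elements of $U\cap L_i$ that span this set modulo $W(B)$. Imposing $\xi\cdot u=0$ for each of them gives a child $B'$ with $A_i\cap B'=A_i\cap B\ne\emptyset$.

Let $Z=Z(B')$. Item 1 holds because $B'\subseteq Z^\perp$. For $u$ in the space of item 3, the value $\xi\cdot u$ is constant on $B'$ and is zero on $A_i$. Hence $u\in Z$, and the theorem holds.

Now suppose that no such pair and index exist. We construct a path $B_0,\dots,B_D$ from the root and sets $I_t\subseteq[s]$ such that, with $a_t=|\nu_{I_t}(B_t)|$,

$$e_i(B_t)<\delta^2\ \ (i\notin I_t),\qquad a_t\ge2^{-3-t\lambda^{16}},\qquad a_t\ge2^{t-3-\lambda^7}\kappa_{I_t}(B_t).\tag{8}$$

At $t=D$ this contradicts $0<a_t\le\kappa_{I_t}(B_t)$.

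Start with $B_0=G$ and $I_0=[s]$. Here $a_0\ge1/8$ and the cost is $s^{1/\alpha}\le2^{\lambda^7}$, so (8) holds.

Assume (8) for some $t<D$, and let $(B,U)=\mathrm{Close}(B_t)$. Let $I$ consist of those $i\in I_t$ for which $m_i(B)>0$ and $U\cap L_i$ has rank at least $k$ modulo $W(B)$. By (8) and our supposition, $e_i(B)<\delta^2$ for every $i\notin I$. By (2),

$$|\nu(B_t)-\nu_{I_t}(B_t)|\le s\delta,\qquad|\nu(E)-\nu_I(E)|\le s\delta\quad(E\subseteq B).$$

Since $a_t\ge2^{-\lambda^{24}}$, we have $s\delta\le\tau a_t/100$. Lemma 5 applies and gives

$$|\nu_I(B)|\ge a_t/2,\qquad|\nu_I(B\setminus B[u=z])|\ge\tau a_t/4$$

for every word $u\notin W(B)$ and every $z$. Also $\kappa_I(B)\le\kappa_{I_t}(B_t)$.

The hypotheses of Lemma 6 therefore hold with $a=a_t/2$. Let $B_{t+1}$ be the child it provides, and let $I_{t+1}=I$. Then $a_{t+1}\ge2^{-\lambda^{16}}a_t$, and the ratio of correlation to cost has at least doubled. This proves (8) for $t+1$. □

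The threshold $\delta$ depends neither on $n$ nor on the size of the test or the blocks. This is what lets us bound the number of counterexamples.

**Result 1:** *Functions of weight at most $s$ on $\mathbb F_p^n$ are exactly learnable from substitution and equivalence queries by a deterministic algorithm. It makes $n^3\,2^{O(\lambda^{25})}$ equivalence queries and runs in time $n^{O(\lambda^{22})}2^{O(\lambda^{47})}$, where $\lambda=O(\log sp)$.*

**Proof.** The learner keeps a list $\mathcal L$ of subspaces, initially $\{G\}$, and works in phases. A phase that does not end in success produces a test that correlates with $f$ but with no coset of a listed subspace. Put

$$K=8(s+1)\delta^{-4},\qquad R=\big\lceil6K^2\ln\big(2p^{n(n+1)}\big)\big\rceil.$$

*One phase.* Let $\mathcal C$ be the set of all cosets of members of $\mathcal L$. A coset is described by $n+1$ vectors, so $|\mathcal C|\le p^{n(n+1)}$. For $S:G\to\mathbb R$ define

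$$\Phi(S)=6K^2\ln\Big(\frac1{|\mathcal C|}\sum_{C\in\mathcal C}\cosh\frac{S(C)}{6K}\Big),\qquad P_S(x)=K\,\frac{\sum_{C\ni x}\sinh\frac{S(C)}{6K}}{\sum_{C}\cosh\frac{S(C)}{6K}}.$$

The derivative of $\Phi$ in the coordinate $S(x)$ is $P_S(x)$. The second derivative is $1/6$ times the variance of a variable with values in $\{-1,0,1\}$. Hence, for $\sigma=\pm1$,

$$\Phi(S+\sigma\mathbf 1_{\{x\}})\le\Phi(S)+\sigma P_S(x)+1/12.\tag{9}$$

The phase starts with $S=0$. The hypothesis $h(x)$ is obtained by computing $P_S(x)$ to within $1/6$ and rounding to a nearest integer. Cosets that miss the support of $S$ only need to be counted. So $h$ can be evaluated in time polynomial in $n$, $R$ and $|\mathcal L|$.

On a counterexample $x$, query $f(x)$ and add $\sigma=\mathrm{sign}(f(x)-h(x))$ to $S(x)$. Since $|h(x)-P_S(x)|\le2/3$, we have $\sigma P_S(x)\le\sigma f(x)-1/3$. The phase ends after $R$ counterexamples. Summing (9) gives

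$$0\le\Phi(S)\le\langle S,f\rangle-R/4\le sR.$$

Also, $\Phi(S)\ge K|S(C)|-6K^2\ln(2|\mathcal C|)\ge K|S(C)|-R$ for every $C\in\mathcal C$. Thus the test $w=S/R$ satisfies

$$\langle w,f\rangle\ge1/4,\qquad|w(C)|\le\delta^4/8\quad(C\in\mathcal C).\tag{10}$$

Let $X$ be the set of counterexamples from all phases so far. Run Search$(w)$ with every block equal to $X-X$. Add all its outputs to $\mathcal L$ and begin the next phase.

*The number of phases.* Let $w_t$ and $X_t$ be the test and the set of counterexamples at the end of phase $t$. Put

$$\Lambda_{i,t}=\mathrm{span}\big((X_t-X_t)\cap L_i\big).$$

Theorem 1 gives an index $i$ and an output $Z_t\supseteq\Lambda_{i,t}$ such that $e_i(Z_t^\perp)\ge\delta^2$ for the test $w_t$. Label the phase with $(i,\dim\Lambda_{i,t})$. There are at most $s(n+1)$ labels.

Suppose that phases $t'<t$ have the same label. The spaces $\Lambda_{i,t}$ increase with $t$, so $\Lambda_{i,t}=\Lambda_{i,t'}\subseteq Z_{t'}$. Moreover, $Z_{t'}$ belongs to $\mathcal L$ during phase $t$. Lemma 3 with $\eta=0$, together with (10), gives $e_i(Z_{t'}^\perp)\le\delta^4/8$ for the test $w_t$.

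If a label occurred $2\delta^{-2}+1$ times, then each of these first occurrences $t$ would satisfy, by (2),

$$m_i\Big(Z_t^\perp\setminus\bigcup_{t'}Z_{t'}^\perp\Big)\ge\delta^2-2\delta^{-2}\cdot\delta^4/8=3\delta^2/4,$$

where $t'$ runs over the earlier occurrences. These sets are disjoint and $m_i(G)=1$, which is impossible.

So at most $2s(n+1)\delta^{-2}$ phases are completed before a hypothesis is accepted. This bounds the number of equivalence queries by $n^32^{O(\lambda^{25})}$. The size of a block is at most the square of that number, and the time bound follows. □

We record three consequences over $\mathbb F_2$. A *parity term* is a conjunction of any number of parities and negated parities. It is identically zero or the indicator of a coset.

**Result 1.1:** *Disjunctions of $t$ pairwise disjoint parity terms are exactly learnable from membership and equivalence queries in time $(2n)^{\mathrm{polylog}(2t)}$.*

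**Proof.** The disjunction equals the sum of its terms. □

**Result 1.2:** *Disjunctions of $t$ parity terms in which no input satisfies more than $j$ terms are exactly learnable from membership and equivalence queries in time $(2n)^{\mathrm{poly}(j,\log 2t)}$.*

**Proof.** Inclusion–exclusion stops at level $j$, so the weight is at most $(t+1)^j$. □

This extends the class Sat $j$-DNF of [6] from variables to parities, at quasi-polynomial cost.

**Result 1.3:** *Let $f=Q(\ell_1,\dots,\ell_N)$, where the $\ell_i$ are unknown $\{0,1\}$-valued parities and $Q$ is an unknown integer polynomial whose coefficients have absolute sum at most $t$. Then $f$ is exactly learnable from substitution and equivalence queries in time $(2n)^{\mathrm{polylog}(2t)}$.*

**Proof.** Every monomial is a parity term, so $\mathrm{wt}(f)\le t$. □

Neither $N$ nor the degree of $Q$ is restricted, and the parities may be linearly dependent.

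In the PAC model the blocks can be small random sets. The exponent of $n$ then becomes an absolute constant.

**Result 2:** *Functions of weight at most $s$ on $\mathbb F_p^n$ are learnable from random examples and substitution queries, under any distribution, with error $\epsilon$ and failure probability $\epsilon'$, in time*

$$\mathrm{poly}\big(n,1/\epsilon,\log(1/\epsilon')\big)\cdot2^{O(\lambda^{48})}.$$

**Proof.** *Finding one coset.* Suppose we have a test $w$ with $\langle w,f\rangle\ge1/8$ and an explicit distribution $\mu\ge|w|$. Let $\mathcal U$ be the distribution of $x-y$ for independent $x,y\sim\mu$. Put

$$\eta=\delta^4/4,\qquad M=2^{\lambda^{26}}\lceil\log_2 2n\rceil.$$

Run Search$(w)$, forming each block from $M$ fresh independent draws from $\mathcal U$.

Consider a block $U$ drawn when the current cell is $B$. Call it *bad* for $i$ if $U\cap L_i$ has rank less than $k$ modulo $W(B)$, and yet

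$$\Pr_{u\sim\mathcal U}\big[u\in L_i\setminus(W(B)+\mathrm{span}(U\cap L_i))\big]>\eta.$$

Divide the draws into $k$ consecutive groups of size at least $\lfloor M/k\rfloor$. In a bad block, some group fails to raise the rank, although at its start a single draw raises the rank with probability more than $\eta$. So a block is bad for some $i$ with probability at most $sk\exp(-\eta\lfloor M/k\rfloor)$.

At most $2(n+1)(pM+1)^{\lambda^{22}}$ blocks are drawn. By the union bound, with probability at least $1/2$ none is bad. In that event, the pair $i,Z$ of Theorem 1 has $\mathcal U(L_i\setminus Z)\le\eta$. By Lemma 3, some coset $C$ of $Z$ satisfies

$$|w(C)|\ge\delta^2/2.$$

We find such a coset by checking those that meet the support of $w$, and repeat the search if there is none. Since $x^b\le b^be^x$ for $x\ge0$ and positive integers $b$, we have $(pM+1)^{O(\lambda^{22})}\le n^{O(1)}2^{O(\lambda^{48})}$.

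*Fitting a sample.* Draw $m$ examples. We use the following guarantee for multiplicative weights [11]. With $2m$ actions and payoffs in $[-b,b]$, after $N=O(b^2\log2m)$ rounds the average payoff of every action exceeds the algorithm's average expected payoff by at most $1/8$. The payoffs of a round may depend on the algorithm's distribution in that round.

Our actions are pairs $(x,\sigma)$, where $x$ is an example and $\sigma=\pm1$. The payoff in round $t$ is $\sigma(f(x)-h_t(x))$, with $h_t$ chosen as follows. From the current distribution define $w(x)=\Pr(x,+1)-\Pr(x,-1)$, and let $\mu$ be the marginal distribution of $x$.

If $\langle w,f\rangle\le1/8$, take $h_t=0$. Otherwise find $C$ as above and take

$$h_t=2s\delta^{-2}\,\mathrm{sign}(w(C))\,\mathbf 1_C,$$

so that $\langle w,h_t\rangle\ge s\ge\langle w,f\rangle$. In both cases the expected payoff is at most $1/8$.

After $N=2^{O(\lambda^{25})}\log2m$ rounds, the average of the $h_t$ is within $1/4$ of $f$ on every example. Rounding it gives a consistent hypothesis. Allowing $O(\log(N/\epsilon'))$ searches per round makes the probability of an unsuccessful round at most $\epsilon'/2$ in total.

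The hypothesis is described by $\ell=O(Nn^2\log p)$ bits. By Occam's razor [8], if $m\ge(\ell+\ln(2/\epsilon'))/\epsilon$, then with probability at least $1-\epsilon'/2$ every consistent hypothesis of that length has error at most $\epsilon$. Since $\ell$ is logarithmic in $m$, some $m=\mathrm{poly}(n,1/\epsilon,\log(1/\epsilon'))\,2^{O(\lambda^{25})}$ suffices. □

## 4 Learning Decision Trees

Let $p=2$. We consider XOR decision trees of unrestricted depth, and then trees whose nodes contain arbitrary boolean functions of small weight.

Two distribution-free bounds were available for an XOR decision tree with $t$ leaves and depth $d$. Multiplicity automata give time $\mathrm{poly}(n,2^d)$ [6]. Time $n^{O(\log t)}$ follows from older techniques: by [7, 10] the tree is a decision list of polynomials of degree at most $\log_2t$, which can be learned as a nested difference of subspaces [14]. For trees of arbitrary shape, these bounds guarantee polynomial time only when $t=O(\log n)$. The second bound remains better than ours when $t$ is polynomial in $n$.

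**Result 4.1** *XOR decision trees with $t$ leaves are PAC learnable with membership queries, under any distribution, in time $\mathrm{poly}(n,1/\epsilon,\log(1/\epsilon'))\,2^{\mathrm{polylog}(2t)}$. The time is polynomial for $t\le2^{O((\log n)^{1/48})}$, whatever the depth.*

**Proof.** The inputs that reach a leaf form a coset or the empty set. The tree is the sum of the indicators of its positive leaves, so its weight is at most $t$. Apply Result 2. □

**Result 4.2** *Depth $d$ decision trees whose nodes contain boolean functions of weight at most $t$ are exactly learnable from membership and equivalence queries in time $(2n)^{\mathrm{poly}(d,\log2t)}$.*

**Proof.** If the root contains $g$ and the subtrees compute $f_0$ and $f_1$, then $f=gf_1+(1-g)f_0$. By Lemma 1 and induction, $\mathrm{wt}(f)\le(2t+1)^d$. Apply Result 1. □

Terms and XORs, the two node types singled out in [6], both have weight 1. In Result 4.2 a node may also contain any system of linear equations, or any disjoint DNF of parities of polynomial size, and the time stays quasi-polynomial up to polylogarithmic depth.
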